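# A spectral gap for Bayesian Tobit quantile regression at a linear sample size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian quantile regression is commonly extended to censored responses by imputing them from the asymmetric Laplace working model. We show that this extension targets the wrong parameter even in the normal Tobit model, and that no nontrivial log-concave working likelihood with a polynomially bounded score repairs it. The posterior built on Powell's loss has the right target, but it is neither smooth nor log-concave. We prove that, with high probability, it nevertheless satisfies a Poincaré inequality with constant of order $1/n$ once the sample size $n$ exceeds a constant multiple of the number of coefficients $d$. We assume Gaussian predictors, a signal bounded above and below, regular conditional error densities and a fixed working scale. The prior is flat or weakly Gaussian, apart from encoding one point at which the quantile is uncensored. In the flat case, a random-walk Metropolis sampler converges in polynomial time without a warm start. When $d/n\to0$, the posterior of each prespecified contrast is asymptotically normal about its mean. The proof uses a data augmentation whose latent variable is a small set of kinks of the loss.

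*Key words and phrases:* Censored quantile regression; Data augmentation; Mixing time; Poincaré inequality; Working likelihood.

## 1. Introduction

The asymmetric Laplace distribution (ALD) is the usual working model for Bayesian quantile regression. Its posterior remains consistent when the errors are not asymmetric Laplace [17], and its likelihood is log-concave in the coefficients. For a response censored at zero, Kozumi and Kobayashi [9] impute the latent values from the ALD. Lee, Chakraborty and Su [11] carry this construction into envelope quantile regression and prove that their sampler is Harris ergodic. This leaves two questions open: whether robustness survives censoring, and whether a robust posterior can be computed when the predictors are numerous.

The first question has a negative answer (Theorem 1). Robustness can be restored by using Powell's loss [16], as proposed in [7, 22]. The resulting potential has a concave kink for every uncensored observation, and many of these kinks pass close to the true parameter.

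The closest computational guarantees rely on a normal approximation. Belloni and Chernozhukov [6] prove polynomial mixing for nonsmooth, nonconcave criteria when the log-posterior is uniformly close to a quadratic on a ball around the truth, with the chain confined to that ball. Tang and Yang [18] obtain sharper bounds for Langevin algorithms from a similar approximation and a warm start. For nonsmooth losses, these approximations are verified only when $n$ exceeds a higher power of $d$. Nickl and Wang [13] avoid the normal approximation, but need a smooth likelihood that is strongly log-concave near the truth. Montanari and Wu [12] allow $n$ proportional to $d$, for a Gaussian linear likelihood with a product prior.

In this article, we prove that Powell's posterior has a spectral gap of order $n$ as soon as $n\ge Kd$ (Theorem 2). The assumptions are Gaussian predictors, a signal bounded above and below, regular error densities, a fixed scale, and a weak prior anchored at one point where the quantile is uncensored. The errors may be heteroskedastic and need have no moments. Polynomial mixing (Theorem 3) and normality of posterior contrasts for $d=o(n)$ (Theorem 4) follow. To our knowledge, this is the first polynomial-time guarantee for this posterior with $n$ proportional to $d$. In that regime the log-posterior is at uniform distance at least of order $d$ from every concave function, even near the truth (Proposition 1). A bounded-perturbation comparison therefore loses an exponential factor.

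## 2. A review of Tobit quantile regression by imputation

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ is Gaussian with a nonsingular covariance matrix and

$$Y=(Y^*)^+,\qquad Y^*=x^T\theta+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\tau. \tag{2.1}$$

Here $0<\tau<1$, $x=(1,X^T)^T$, $\theta=(\alpha,\beta^T)^T$ and $d=p+1$. We write $t^\pm=\max(\pm t,0)$ and $\rho_\tau(t)=\tau t^++(1-\tau)t^-$.

Imputation treats $Y^*$ as ALD with location $q=x^Tb$ and scale $\sigma$. Integrating out the imputed values gives the negative log-likelihood

$$\ell_\sigma(y,q)=\begin{cases}\rho_\tau\{(y-q)/\sigma\}+\log[\sigma/\{\tau(1-\tau)\}],&y>0,\\ -\log F_{\rm ALD}(-q/\sigma),&y=0.\end{cases}$$

The envelope version [11] adds a normal likelihood for $X$ and restricts the slope to a reducing subspace of its covariance matrix.

**Theorem 1.** *Suppose that $\beta\ne0$ and that $\varepsilon$ is independent of $X$.*

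*(a) Let $\varepsilon$ have a continuous distribution function $F$ with $\log(1-F)$ strictly concave on $[0,\infty)$, as for normal errors. For every $\sigma>0$, the expected loss $\ell_\sigma$ can be strictly decreased from $\theta$ by changing the intercept and rescaling the slope. For fixed $p$ and $\sigma$, and any proper prior with a positive continuous density, the posterior probability of some ball around $\theta$ tends to zero almost surely.*

*(b) Let $\ell(y,q)$ be measurable and convex in $q$, with a right derivative in $q$ of at most polynomial growth in $(y,q)$. Suppose that $\theta$ minimizes the expected loss for every $\alpha$ and every smooth positive error density that has $\tau$th quantile zero and agrees with a normal density outside a compact set. Then $\ell(y,\cdot)$ is constant for $y=0$ and for almost every $y>0$.*

The change in (a) preserves the envelope and the likelihood of $X$. Hence neither enveloping nor estimating $\sigma$ makes $\theta$ the population minimizer. The sensitivity of the *normal* Tobit likelihood to misspecification is classical [2]; part (a) shows that the ALD shares it under censoring. All proofs are given in the Supplementary Material.

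## 3. Powell's posterior

### 3.1 Formulation

Move the location of the ALD from $x^Tb$ to $(x^Tb)^+$. The censored likelihood is then proportional, as a function of $b$, to $\exp[-\rho_\tau\{Y-(x^Tb)^+\}/\sigma]$. We fix $\sigma$ and choose the units of $Y$ so that $\sigma=1$. Up to a constant, the negative log-likelihood is

$$V(b)=\sum_{i=1}^n\{(x_i^Tb-Y_i)^+-\tau(x_i^Tb)^+\}. \tag{3.1}$$

We state the results in coordinates in which $X\sim N_p(0,I)$, so that $|b|^2=E(x^Tb)^2$. The sampler below is affine invariant and does not require these coordinates to be known. For a constant $K_0\ge2$, we assume the following.

**(C1)** $|\theta|\le K_0$ and $|\beta|\ge1/K_0$.

**(C2)** Given $x$, the error has a distribution function $F(\cdot\mid x)$ whose density $f(\cdot\mid x)$ is bounded by $K_0$, is $K_0$-Lipschitz, and satisfies $f(0\mid x)\ge1/K_0$.

Throughout, $K$ denotes positive constants that depend only on $\tau$ and $K_0$.

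### 3.2 Prior specification and posterior distribution

The likelihood is flat wherever all fitted quantiles are negative. The prior must therefore direct a sampler away from that region. We consider the posterior

$$\Pi(db)\propto 1_\Theta(b)e^{-\Psi(b)}db,\qquad \Psi(b)=V(b)+R(b)+n(x_0^Tb)^-,$$

under the following condition.

**(C3)** The set $\Theta$ is closed and convex, and contains the ball of radius $1/K_0$ around $\theta$. The function $R$ is a convex quadratic with $|\nabla R(\theta)|+\|\nabla^2R\|\le K_0\sqrt{nd}$. The *anchor* $x_0=(1,z_0^T)^T$ satisfies $|z_0|\le K_0$ and $x_0^T\theta\ge1/K_0$.

The basic choice is $\Theta=\mathbb R^d$ and $R=0$, which gives a prior that is flat on the half-space $x_0^Tb\ge0$.

For a probability measure $\nu$, let $\operatorname{gap}(\nu)$ be the largest $\lambda$ such that $\lambda\operatorname{Var}_\nu(g)\le\int|\nabla g|^2d\nu$ for all bounded Lipschitz $g$. The inequality extends to locally Lipschitz $g$ by truncation.

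**Theorem 2.** *Assume (C1) and (C2). There is a constant $K$ such that, if $n\ge Kd$, the following holds on an event $\mathcal E$ of probability at least $1-(d/n)e^{-d/K}$. For every prior satisfying (C3), the posterior is proper and*

$$\operatorname{gap}(\Pi)\ge n/K.$$

*Moreover, $E\{1_{\mathcal E}\int\min(1,|b-\theta|^2)\,d\Pi\}\le Kd/n$.*

**Remark 1.** The event does not depend on the prior, so the anchor may depend on the data. Fewer than half of the conditional quantiles are censored exactly when $\alpha>0$. If $\alpha\ge2/K_0$, the sample mean of the $x_i$ is an anchor except with probability exponentially small in $n$. Under heavier censoring, (C1) still guarantees that an anchor exists after enlarging $K_0$, but we do not provide a method for finding one.

The next result shows that the posterior is far from log-concave in the uniform sense.

**Proposition 1.** *Assume (C1) and (C2), and let $d\to\infty$ with $n/d\to\kappa\in[K,\infty)$. There is $c>0$ such that, with probability tending to one, every convex function $C$ satisfies*

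$$\sup_{|b-\theta|\le\sqrt{d/n}}|V(b)-C(b)|\ge cd.$$

### 3.3 MCMC sampler

Let $\widehat G=n^{-1}\sum_ix_ix_i^T$.

**Algorithm 1.** One iteration of the lazy random-walk Metropolis sampler

*Step 1.* With probability $1/2$, keep $b$ and end the iteration.

*Step 2.* Draw $b'$ from $N_d\{b,(n^2d)^{-1}\widehat G^{-1}\}$.

*Step 3.* Replace $b$ by $b'$ with probability $\min\{1,e^{\Psi(b)-\Psi(b')}\}$.

**Theorem 3.** *Under the conditions of Theorem 2, take $\Theta=\mathbb R^d$ and $R=0$. On $\mathcal E$, for every starting point $b^{(0)}$ and every $0<\epsilon<1$, Algorithm 1 is within $\epsilon$ of $\Pi$ in total variation after*

$$Knd\{n(1+|b^{(0)}-\theta|)+d\log n+\log(1/\epsilon)\}$$

*iterations.*

Each iteration costs $O(nd)$ operations. By (C1), a chain started at zero therefore runs in polynomial time.

### 3.4 Posterior contrasts

Let $J=E\{f(0\mid x)1(x^T\theta>0)xx^T\}$, and let $\bar b$ be the posterior mean.

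**Theorem 4.** *Assume (C1)–(C3) with fixed $\tau$ and $K_0$, and let $d/n\to0$. Let $a=a_n$ be nonrandom unit vectors, and put $v=a^TJ^{-1}a$. Then the total variation distance between $N(0,v)$ and the posterior law of $\sqrt n\,a^T(b-\bar b)$ tends to zero in probability. So does $n\operatorname{Var}_\Pi(a^Tb)-v$.*

**Remark 2.** The matrix $J^{-1}$ is the quantity that sandwich adjustments extract from the posterior [7, 20]. Theorem 4 concerns the shape of the posterior about its own mean. It makes no claim about frequentist coverage.

## 4. Data augmentation by kinks

The proof of Theorem 2 writes the likelihood as a smooth factor times $\prod_j(1+e_j)$. The smooth factor is strongly log-concave near $\theta$, and $e_j$ is a small positive bump around the $j$th kink. Expanding the product introduces a latent set $S$ of kinks.

We choose the bumps so that $S$ has two properties. First, it has far fewer than $d$ elements, so that its kinks can be placed along separate coordinate axes. Second, it carries little information about $b$. The following lemmas turn these properties into a spectral gap.

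**Lemma 1.** *Let $\nu$ have density proportional to*

$$\exp\Big[-W(z)-\sum_{i=1}^m\{\kappa_i(z_i-\mu_i)^2/2+\varphi_i(z_i)\}\Big]$$

*on $\mathbb R^d$, where $m\le d$. Suppose that $\nabla W$ is Lipschitz, with $0\prec\lambda I\preceq\nabla^2W\preceq\Lambda I$ almost everywhere. Suppose also that each $\varphi_i$ is uniformly continuous with values in $[0,\epsilon]$, and that $\kappa_i\ge(e^\epsilon-1)\Lambda$. Then $\operatorname{gap}(\nu)\ge\lambda$.*

**Lemma 2.** *Let $b$ have a density, and let $S$ take finitely many values, with $P(S\mid b)$ positive and locally Lipschitz in $b$. Suppose that every conditional law of $b$ given $S$ has gap at least $\lambda$. Suppose also that, for some $\iota<\lambda$,*

$$\operatorname{Cov}\{\nabla_b\log P(S\mid b)\mid b\}\preceq\iota I\quad\text{for almost every } b.$$

*Then $\operatorname{Var}[E\{g(b)\mid S\}]\le(\iota/\lambda)\operatorname{Var}\{g(b)\}$ for every square-integrable $g$, and the marginal law of $b$ has gap at least $\lambda-\iota$.*

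Lemma 1 adapts Helffer's coordinatewise use of Bochner's identity; see [10]. The eigenvalue argument in Lemma 2 follows the trickle-down method [15, 1]. Decomposing a measure to prove a functional inequality is also the strategy of [5, 12], where the latent variable is Gaussian. The new ingredient here is the augmentation by kinks, which is used only in the analysis. The passage from a local to a global inequality is a Lyapunov argument as in [3], with a drift calculation similar to that for a single neuron in [21].

## 5. Discussion

Under censoring, robustness requires giving up log-concavity. Under (C1)–(C3), this does not prevent efficient sampling, even when $n$ is proportional to $d$.

Several questions remain. Theorems 2–4 concern an unrestricted slope and a fixed scale, and do not cover joint sampling of an envelope subspace or of $\sigma$. Lemmas 1 and 2 are not specific to Powell's loss, so the method may extend to other piecewise linear losses and to non-Gaussian designs. Finally, coverage of adjusted credible intervals in growing dimension would require an analysis of the bias of $\bar b$.

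## Supplementary Material

### S1. Proof of Theorem 1

(a) Let $Q=x^T\theta$, which is a nondegenerate normal variable. For $q\le0$, put

$$p_0(q)=1-F(-q),\qquad p_\sigma(q)=(1-\tau)e^{\tau q/\sigma}.$$

These are the true and working probabilities that $Y>0$. For $q>0$, the derivative $\partial_q\ell_\sigma$ equals $\{1(y<q)-\tau\}/\sigma$. For $q<0$, it equals $-\tau/\sigma$ if $y>0$, and $(\tau/\sigma)p_\sigma/(1-p_\sigma)$ if $y=0$. Hence

$$\psi(q):=E\{\partial_q\ell_\sigma(Y,q)\mid Q=q\}=1(q<0)\,\frac\tau\sigma\,\frac{p_\sigma(q)-p_0(q)}{1-p_\sigma(q)}.$$

The function $\log(p_0/p_\sigma)$ is strictly concave on $(-\infty,0]$ and vanishes at zero. On $(-\infty,0)$, therefore, $\psi$ either has a constant nonzero sign or changes sign exactly once, at some $q_1$. Put $r(q)=1$ in the first case and $r(q)=q-q_1$ in the second. Then $E\{\psi(Q)r(Q)\}\ne0$. By dominated convergence, replacing $Q$ by $Q+tr(Q)$ decreases the expected loss for a small $t$ of suitable sign. Only loss differences are involved, and these are integrable because $\ell_\sigma$ is Lipschitz in $q$.

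Call the improved parameter $\theta'$. By the Lipschitz property and the strong law, there are balls around $\theta'$ and $\theta$ and a constant $c>0$ with the following property. Almost surely, for large $n$, the log-likelihood throughout the first ball exceeds that throughout the second by $cn$. The posterior mass of the second ball is then $O(e^{-cn})$.

(b) Let $\ell'$ be the right derivative in $q$. Given $Y$, the variable $Q$ has a density, so $\ell(Y,\cdot)$ is almost surely differentiable at $Q$. Stationarity in the intercept gives $E\,m_f(Q)=0$ for every $\alpha$, where

$$m_f(q)=\int\ell'\{(q+e)^+,q\}f(e)\,de.$$

By completeness of the normal location family, $m_f=0$ almost everywhere.

Let $f_0$ be a normal density with $\tau$th quantile zero. Apply this conclusion to $f_0$ and to $f_0+tg'$, where $t$ is small and $g$ ranges over a countable dense subset of $C_c^\infty(0,\infty)$. It follows that, for almost every $q$, the function $e\mapsto\ell'\{(q+e)^+,q\}$ is almost everywhere constant on $(0,\infty)$. If $q<0$, this function equals $\ell'(0,q)$ for all $e<-q$, so it is almost everywhere constant on $\mathbb R$. The constant is zero, because $m_{f_0}(q)=0$.

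Thus, for $y=0$ and almost every $y>0$, we have $\ell'(y,q)=0$ for almost every $q<0$. Convexity gives $\ell'(y,\cdot)\ge0$ everywhere. The identity $m_{f_0}=0$ now forces $\ell'(y,\cdot)=0$ almost everywhere, for $y=0$ and almost every $y>0$. ∎

### S2. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Symmetric mollification preserves the hypotheses and changes the potential by a uniformly small amount. We may therefore take $W$ and the $\varphi_i$ to be smooth.

We begin in one dimension. Let $H=P+\varphi$ with $\varphi\ge0$, let $G\in C_c^\infty(\mathbb R)$, and put $r=e^{-\varphi}P'$. With all integrals taken against $e^{-H}dt$, integration by parts gives

$$\begin{aligned}\int(G'^2+H''G^2)&=\int(G'-H'G)^2\\&\ge\int\{-2rG(G'-H'G)-r^2G^2\}=\int(r'+rH'-r^2)G^2.\end{aligned}$$

Since $r'+rH'-r^2=e^{-\varphi}P''+(e^{-\varphi}-e^{-2\varphi})P'^2$, we obtain

$$\int(G'^2+H''G^2)\ge\int e^{-\varphi}P''G^2. \tag{S.1}$$

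Now let $H$ be the full potential of $\nu$, and let $L=\Delta-\nabla H\cdot\nabla$. For $g\in C_c^\infty(\mathbb R^d)$, Bochner's identity yields

$$\begin{aligned}\int(Lg)^2d\nu&=\int\{\|\nabla^2g\|_F^2+\nabla g^T\nabla^2H\,\nabla g\}\,d\nu\\&\ge\lambda\int|\nabla g|^2d\nu+\sum_{i\le m}\int\{(\partial_i^2g)^2+(\kappa_i+\varphi_i'')(\partial_ig)^2\}\,d\nu.\end{aligned}$$

Apply (S.1) along the $i$th coordinate, with $G=\partial_ig$ and $P''=\partial_i^2W+\kappa_i$. The $i$th summand is at least

$$\int e^{-\varphi_i}\{\kappa_i-(e^{\varphi_i}-1)\partial_i^2W\}(\partial_ig)^2d\nu\ge0.$$

Hence $\int(Lg)^2d\nu\ge\lambda\int|\nabla g|^2d\nu$ for all such $g$. This inequality is equivalent to $\operatorname{gap}(\nu)\ge\lambda$ [4, Section 4.8]. ∎

**Proof of Lemma 2.** We may assume that $S$ is not constant. The map $F\mapsto E\{E(F\mid b)\mid S\}$ is self-adjoint and nonnegative on the finite-dimensional space of centered functions of $S$. Let $\varrho$ be its largest eigenvalue, and let $F$ be an eigenfunction with $EF^2=1$. For $g=E(F\mid b)$, we have

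$$E\operatorname{Var}(g\mid S)=\varrho(1-\varrho),\qquad E\operatorname{Var}(F\mid b)=1-\varrho>0.$$

The strict inequality holds because every $P(S\mid b)$ is positive.

Since $\nabla g=\operatorname{Cov}\{F,\nabla_b\log P(S\mid b)\mid b\}$, the Cauchy–Schwarz inequality gives $|\nabla g|^2\le\iota\operatorname{Var}(F\mid b)$. The conditional Poincaré inequalities therefore imply $\lambda\varrho(1-\varrho)\le\iota(1-\varrho)$, so $\varrho\le\iota/\lambda$.

The two conditional expectation operators are adjoint and have the same norm on centered functions. This proves the first claim. For the second, the variance decomposition gives, for any bounded Lipschitz $g$,

$$(1-\iota/\lambda)\operatorname{Var}(g)\le E\operatorname{Var}(g\mid S)\le\lambda^{-1}E|\nabla g|^2.\qquad∎$$

### S3. Population and empirical estimates

Put

$$\delta=(d/n)^{1/8},\qquad h=\delta^6,\qquad M=\lfloor\delta^{1/2}d\rfloor,\qquad D=d\log(n/d).$$

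The condition $n\ge Kd$ allows us to take $\delta$ smaller than any constant depending on $\tau$ and $K_0$. Write $b=(b_0,b_1^T)^T$, $u=b-\theta$ and $B(r)=\{b:|u|\le r\}$. Define

$$k(t)=h^{-1}(1-|t|/h)^+,\qquad\gamma(t)=\delta^{-4}\exp\{-t^2/(4\delta^8)\}.$$

For a unit vector $a$, the variable $x^Ta$ is normal with second moment one, so $P(|x^Ta|\le s)\le Ks$. Consequently, for any event $A$ whose probability is bounded below by a constant,

$$E[1_A\min\{(x^Tu)^2,|x^Tu|\}]\ge\min(|u|^2,|u|)/K. \tag{S.2}$$

In particular, $I/K\preceq J\preceq KI$.

For $b\in B(4\delta)$, a unit vector $a$, a function $g\ge0$, an integer $m\ge1$, and $y$ equal to $0$ or $Y$, we have

$$E\{g(x^Tb-y)|x^Ta|^m\}\le K^mm^{m/2}\int g. \tag{S.3}$$

To see this for $y=0$, write $x^Tb=b_0+|b_1|Z$, where $|b_1|\ge1/(2K_0)$. Then $|x^Ta|\le1+|Z|+|Z'|$ for an independent standard normal $Z'$. The standard normal density at $z$, multiplied by $E(1+|z|+|Z'|)^m$, is at most $K^mm^{m/2}$. For $y=Y$, use $g(x^Tb-Y)\le g(x^Tb)+g(x^Tb-Y^*)$ and the bound on $f$.

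**Lemma S1.** *For $b\in B(4\delta)$,*

$$\big\|E[\{k(x^Tb-Y)-\tau k(x^Tb)\}xx^T]-J\big\|\le K\sqrt\delta.$$

*Proof.* Put $q=x^Tb$ and $q_0=x^T\theta$. Given $x$, the term in braces has expectation

$$k(q)\{F(-q_0\mid x)-\tau\}+\int_0^\infty k(q-y)f(y-q_0\mid x)\,dy.$$

By (C2), this differs from $f(0\mid x)1(q_0>0)$ by at most

$$K_0(h+|x^Tu|)\{1+k(q)\}+K_01(|q_0|\le h+|x^Tu|).$$

The indicator is at most $1(|q_0|\le2\sqrt\delta)+|x^Tu|/\sqrt\delta$. Multiply by $(x^Ta)^2$, and apply (S.3) and Hölder's inequality. ∎

Let $s_i(b)=x_i\{1(x_i^Tb>Y_i)-\tau1(x_i^Tb>0)\}$, so that $\nabla V=\sum_is_i$ almost everywhere. Put

$$\Xi=\sup_b\Big|\sum_i\{s_i(b)-Es_i(b)\}\Big|.$$

For a set $\mathcal I$ of indices, let $X_{\mathcal I}$ be the matrix with rows $x_i^T$, $i\in\mathcal I$.

**Lemma S2.** *We have $E\Xi^2\le Knd$. On an event $\mathcal E$ of probability at least $1-(d/n)e^{-d/K}$, the following hold.*

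1. *$I/2\preceq\widehat G\preceq2I$.*
2. *If $1\le|\mathcal I|\le M$, the eigenvalues of $X_{\mathcal I}X_{\mathcal I}^T$ lie in $[p/4,4p]$.*
3. *For $g\in\{k,\gamma\}$, for either $y_i\equiv0$ or $y_i\equiv Y_i$, and for all $b\in B(4\delta)$, the matrix $n^{-1}\sum_ig(x_i^Tb-y_i)x_ix_i^T$ is within $K\sqrt\delta$ of its expectation in operator norm.*
4. *$\Xi^2\le KnD$.*

*Proof.* Part 1 is the covariance bound for isotropic sub-Gaussian rows, and fails with probability at most $2e^{-n/K}$ [19, Section 4.6].

For part 2, suppose that $M\ge1$. The singular values of an $M\times p$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [8]. Take $t=\sqrt p/4$. For small $\delta$, we have $M\le p/16$ and $\log\binom nM\le p/128$. The intercept adds a nonnegative matrix of norm at most $M$, and smaller sets are covered by interlacing. Thus part 2 fails with probability at most $2e^{-3p/128}$. Because $M\ge1$ implies $d\ge\delta^{-1/2}$, this is at most $(d/4n)e^{-d/K}$.

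The corresponding bound for the largest singular value, with a union bound, also gives

$$\max_{|\mathcal I|\le2d}\|X_{\mathcal I}\|^2\le KD \tag{S.4}$$

except with probability $e^{-D}$.

For part 3, both choices of $g$ are bounded by $\delta^{-6}$, are $\delta^{-12}$-Lipschitz, and have integral at most 4. By (S.3), the $m$th moment of $g(x^Tb-y)(x^Ta)^2$ is at most $K^mm!\,\delta^{-6(m-1)}$. Take a $\delta^{17}$-net of $B(4\delta)$ and a $1/4$-net of the unit sphere. Together they have at most $e^{KD}$ pairs. Bernstein's inequality bounds all deviations on these nets by

$$K\{(\delta^{-6}D/n)^{1/2}+\delta^{-6}D/n\}\le K\sqrt\delta,$$

except with probability $e^{-D}$.

Now let $|b-b'|\le\delta^{17}$. By part 1, at most $2d$ indices have $|x_i^T(b-b')|>\delta^{13}$. By (S.4), these indices change the matrix by at most $K\delta^{-6}D/n$. The other indices change it by at most $2\delta$, and its expectation changes by at most $K\delta^5$. This proves part 3.

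For part 4, fix a unit vector $a$. The indicators in $s_i$ belong to classes of half-spaces with VC dimension at most $d+2$. Their $L^2$ covering numbers at radius $\epsilon$ are at most $(K/\epsilon)^{Kd}$ under every probability measure [19, Section 8.3], including the empirical measure weighted by $(x_i^Ta)^2$. Symmetrization and Dudley's bound therefore give, for $d\le q\le n$,

$$\Big\|\sup_b\Big|\sum_ia^T\{s_i(b)-Es_i(b)\}\Big|\Big\|_{L^q}\le K\sqrt{d+q}\,\Big\|\Big\{\sum_i(x_i^Ta)^2\Big\}^{1/2}\Big\|_{L^q}\le K\sqrt{nq}.$$

Maximizing over a $1/2$-net of at most $5^d$ vectors costs a factor $2\cdot5^{d/q}$, so $\|\Xi\|_{L^q}\le K\sqrt{nq}$. Taking $q=d$ gives the second moment. Taking $q=D$ gives part 4, except with probability $e^{-D}$.

Since $e^{-D}=(d/n)^d$ and $d\ge2$, the failure probabilities sum to at most the stated bound. ∎

### S4. Proof of Theorem 2

We work on $\mathcal E$.

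**Step 1: separating the kinks.** Write (3.1) as $V=\sum_{j=1}^{2n}c_jt_j^+$, where $t_j=x_j^Tb-y_j$. Observation $i$ supplies two indices $j$. Both have $x_j=x_i$, and $(c_j,y_j)$ equals $(1,Y_i)$ for one and $(-\tau,0)$ for the other. Define

$$w(t)=\frac h6\{(1-|t|/h)^+\}^3,\qquad A(t)=\delta^5e^{-t^2/(2\delta^8)},\qquad e_j(t)=e^{A(t)+c_jw(t)}-1.$$

The function $t^++w(t)$ is twice continuously differentiable, with second derivative $k$. Put

$$U=R+\sum_j[c_j\{t_j^++w(t_j)\}+A(t_j)].$$

Then we have the exact factorization

$$e^{-V-R}=e^{-U}\prod_j\{1+e_j(t_j)\}. \tag{S.5}$$

Direct calculation gives

$$A\le\delta^9\gamma,\qquad |A''|+A'^2/A\le K\delta\gamma,\qquad w'^2\le hk.$$

On the support of $w$, we have $A\ge\delta^5/2$, and hence $w\le\delta A/3$. It follows that

$$1-\delta\le e_j/A\le1+\delta,\qquad e_j'^2/e_j\le K\delta(\gamma+k). \tag{S.6}$$

Lemma S1, Lemma S2(3), (S.3) and (C3) show that $\|\nabla^2U-nJ\|\le K\sqrt\delta\,n$ on $B(4\delta)$.

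**Step 2: the augmented measure.** We first extend the local problem to $\mathbb R^d$. Let

$$U_0(b)=U(\theta)+\nabla U(\theta)^Tu+nu^TJu/2.$$

Fix a smooth function $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$, and set

$$\widetilde U=U_0+\chi\{|u|/(2\delta)\}(U-U_0),\qquad\omega(b)=\delta^{-3}\{(|u|-2\delta)^+\}^2.$$

On $B(4\delta)$, Taylor's formula bounds $|U-U_0|$ by $K\delta^{5/2}n$ and its gradient by $K\delta^{3/2}n$. The first two derivatives of the cutoff have norms at most $K/\delta$ and $K/\delta^2$. Also, $0\preceq\nabla^2\omega\preceq2\delta^{-3}I$ and $M\delta^{-3}\le\delta^5n$. Therefore, almost everywhere on $\mathbb R^d$,

$$\|\nabla^2(\widetilde U+m\omega)-nJ\|\le K\sqrt\delta\,n\qquad(0\le m\le M). \tag{S.7}$$

For every $b\in\mathbb R^d$, we also have

$$e^{-\omega}\sum_j(\gamma+k)(t_j)\,x_jx_j^T\preceq KnI. \tag{S.8}$$

Inside $B(4\delta)$, this follows from Lemma S2(3) and (S.3). Outside, it follows from $\omega\ge4/\delta$, $\gamma+k\le2\delta^{-6}$ and Lemma S2(1).

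Put $a_j(b)=e^{-\omega(b)}e_j(t_j)$, and define a joint law by

$$\widetilde\Pi(db,S)\propto e^{-\widetilde U(b)}\prod_{j\in S}a_j(b)\,db,\qquad S\subset\{1,\dots,2n\},\quad|S|\le M.$$

We also write $\widetilde\Pi$ for its marginal in $b$. Let $P_b$ be the law under which each $j$ enters $S$ independently with probability $a_j/(1+a_j)$. Given $b$, the set $S$ has law $P_b$ conditioned on $|S|\le M$.

By (S.6) and the intercept entry of (S.8), $\sum_ja_j\le K\delta^9n=K\delta d$. Markov's inequality gives

$$P_b(|S|>M)\le K\delta d/(M+1)\le K\sqrt\delta\le1/2\qquad\text{for every }b. \tag{S.9}$$

On $B(2\delta)$, we have $\widetilde U=U$ and $\omega=0$, the anchor term vanishes, and $b\in\Theta$. Hence (S.5) shows that

$$\frac{d\widetilde\Pi}{d\Pi}(b)=\text{constant}\times P_b(|S|\le M)\qquad\text{on }B(2\delta). \tag{S.10}$$

Propriety of $\Pi$ is verified independently in Step 5.

**Step 3: the conditional gaps.** Fix $S$, and let $\mathcal I$ be the set of observations that contribute to it. Put $W_S=\widetilde U+|S|\omega$. By (S.6), the product of the one or two factors $e_j$ belonging to $i\in\mathcal I$ is proportional to

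$$\exp\{-\kappa_i(x_i^Tb-\mu_i)^2/2-\varphi_i(x_i^Tb)\}.$$

Here $\kappa_i\ge\delta^{-8}=n/d$, and $\varphi_i$ is uniformly continuous with values in $[0,6\delta]$.

Let the columns of $N$ be an orthonormal basis of the null space of $X_{\mathcal I}$. Substitute $b=Tz$, where

$$T=\big(\sqrt p\,X_{\mathcal I}^T(X_{\mathcal I}X_{\mathcal I}^T)^{-1},\ N\big).$$

The forms $x_i^Tb$, $i\in\mathcal I$, become $\sqrt p$ times distinct coordinates of $z$. By Lemma S2(2), the singular values of $T$ lie in $[1/2,2]$. By (S.7), the Hessian of $W_S(Tz)$ lies between $(n/K)I$ and $KnI$.

The one-dimensional quadratic terms now have curvature $p\kappa_i\ge n/2$, which exceeds $(e^{6\delta}-1)Kn$ for small $\delta$. Lemma 1 applies. Returning to $b$ costs at most a factor of four, so

$$\operatorname{gap}\{\widetilde\Pi(\cdot\mid S)\}\ge n/K\qquad\text{for every }S. \tag{S.11}$$

**Step 4: the information in $S$.** The score of $S$ given $b$ is the centered version of $\sum_{j\in S}\nabla\log a_j$. Conditioning on an event of probability at least $1/2$ at most doubles a variance. By (S.9) and independence under $P_b$, the variance of the score in a unit direction $a$ is at most

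$$2\sum_ja_j(a^T\nabla\log a_j)^2\le4e^{-\omega}\sum_j\frac{e_j'^2}{e_j}(x_j^Ta)^2+4e^{-\omega}|\nabla\omega|^2\sum_je_j.$$

The first term is at most $K\delta n$, by (S.6) and (S.8). The second is at most $K\delta^2n$, because $|\nabla\omega|^2=4\delta^{-3}\omega$ and $\sum_je_j\le4\delta^5n$. Lemma 2 and (S.11) now give

$$\operatorname{gap}(\widetilde\Pi)\ge n/K,\qquad\operatorname{Var}_{\widetilde\Pi}\{E(g\mid S)\}\le K\delta\operatorname{Var}_{\widetilde\Pi}(g). \tag{S.12}$$

**Step 5: drift towards $\theta$.** Let $\xi(b)=u/(1+|u|)$, so that $\operatorname{div}\xi\le d$. By (C2),

$$\begin{aligned}u^TEs_1(b)&=E[1(x^Tb>0)\,x^Tu\,\{F(x^Tu\mid x)-\tau\}]\\&\ge K^{-1}E[1(x^Tb>0)\min\{(x^Tu)^2,|x^Tu|\}]\ge0.\end{aligned}$$

The anchor term contributes the nonnegative quantity

$$n\,1(x_0^Tb<0)\,\frac{x_0^T\theta+|x_0^Tb|}{1+|u|}$$

to $\xi^T\nabla\Psi$. There are two cases.

- If $x_0^Tb>-|b_1|$, then $b_0>-(K_0+1)|b_1|$. Hence $P(x^Tb>0)\ge1/K$, and (S.2) gives $\xi^TEs_1(b)\ge|\xi|^2/K$.
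- If $x_0^Tb\le-|b_1|$ and $b\ne0$, then $x_0^Tb<0$ and $|b|\le K|x_0^Tb|$. The anchor contribution is then at least $n/K$.

Convexity gives $u^T\nabla R(b)\ge u^T\nabla R(\theta)$. Thus, almost everywhere,

$$\xi^T\nabla\Psi\ge(n/K)|\xi|^2-(\Xi+K_0\sqrt{nd})|\xi|. \tag{S.13}$$

By Lemma S2(4), the radial derivative of $\Psi$ is at least $n/K$ outside $B(1)$. Therefore $\Pi$ is proper and has exponential tails.

Let $g$ be bounded and Lipschitz. Since $\Theta$ is convex and contains $\theta$, the field $\xi$ points outward on its boundary. Hence $\int_\Theta\operatorname{div}(\xi g^2e^{-\Psi})\ge0$, that is,

$$\int(\xi^T\nabla\Psi-\operatorname{div}\xi)\,g^2d\Pi\le2\int|g|\,|\xi|\,|\nabla g|\,d\Pi.$$

Combining this with (S.13) and Young's inequality yields

$$\int|\xi|^2g^2d\Pi\le K\Big(\frac dn+\frac{\Xi^2}{n^2}\Big)\int g^2d\Pi+\frac K{n^2}\int|\nabla g|^2d\Pi. \tag{S.14}$$

Taking $g=1$ proves the last assertion of the theorem, because $\min(1,|u|^2)\le4|\xi|^2$ and $E\Xi^2\le Knd$.

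Outside $B(\delta)$ we have $|\xi|\ge\delta/2$. Since $n\delta^2\ge1$ and $D/n\le K\delta^7$, (S.14) also gives

$$\int_{B(\delta)^c}g^2d\Pi\le K\delta^5\int g^2d\Pi+\frac Kn\int|\nabla g|^2d\Pi. \tag{S.15}$$

**Step 6: the global inequality.** Let $\zeta$ be a $[0,1]$-valued cutoff that equals one on $B(\delta)$, vanishes outside $B(2\delta)$, and has $|\nabla\zeta|\le1/\delta$. Subtract a constant from $g$ so that $\int\zeta g\,d\widetilde\Pi=0$, and apply (S.12) to $\zeta g$. Both integrands are supported in $B(2\delta)$. By (S.9) and (S.10), we may replace $\widetilde\Pi$ by $\Pi$ at the cost of a factor of two. This gives

$$\int_{B(\delta)}g^2d\Pi\le\frac Kn\int|\nabla g|^2d\Pi+\frac K{n\delta^2}\int_{B(\delta)^c}g^2d\Pi.$$

Together with (S.15), we obtain

$$\int g^2d\Pi\le K\delta^5\int g^2d\Pi+\frac Kn\int|\nabla g|^2d\Pi.$$

For small $\delta$, the first term on the right is absorbed into the left. Since $\operatorname{Var}_\Pi(g)\le\int g^2d\Pi$, the theorem follows. ∎

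### S5. Proof of Theorem 3

Change coordinates by $\widehat G^{1/2}$. By Lemma S2(1), this affects only constants. The proposal becomes $b+sZ$, where $s=1/(n\sqrt d)$ and $Z\sim N_d(0,I)$. Lemma S2(1) also shows that $\Psi$ is Lipschitz with constant $L\le Kn$.

For a bounded measurable $g$, put $g_s(b)=Eg(b+sZ)$ and

$$\mathcal D(b)=E[e^{-Ls|Z|}\{g(b+sZ)-g(b)\}^2].$$

A proposal is accepted with probability at least $e^{-Ls|Z|}$. The Dirichlet form of the chain is therefore at least $\frac14\int\mathcal D\,d\Pi$.

Since $Ls\le K/\sqrt d$, we have $E[\{1+(a^TZ)^2\}e^{Ls|Z|}]\le K$ for every unit vector $a$. Also,

$$\nabla g_s(b)=s^{-1}E[Z\{g(b+sZ)-g(b)\}].$$

The Cauchy–Schwarz inequality gives $|g_s-g|^2\le K\mathcal D$ and $|\nabla g_s|^2\le Ks^{-2}\mathcal D$. By Theorem 2,

$$\operatorname{Var}_\Pi(g)\le2\int|g-g_s|^2d\Pi+2\operatorname{Var}_\Pi(g_s)\le K\Big(1+\frac1{ns^2}\Big)\int\mathcal D\,d\Pi.$$

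The chain is lazy and reversible, so each iteration contracts centered functions in $L^2(\Pi)$ by a factor of at most $1-1/(Knd)$.

The time of the first accepted move is geometric, with success probability at least $1/K$. The position after that move is independent of its time, and its density $r$ is at most $K$ times the proposal density.

By (S.15), half of the mass of $\Pi$ lies in a unit ball around $\theta$. The volume of this ball is bounded uniformly in $d$. Hence the density $\pi$ of $\Pi$ satisfies $\pi(b)\ge K^{-1}e^{-L(1+|b-\theta|)}$, and

$$\int r^2/\pi\le Ks^{-d}\exp\{Kn(1+|b^{(0)}-\theta|)\}.$$

After $2t$ iterations, the total variation distance is at most

$$e^{-t/K}+\Big(\int r^2/\pi\Big)^{1/2}e^{-t/(Knd)}.$$

This proves the theorem. ∎

### S6. Proof of Theorem 4

We work on $\mathcal E$, whose probability tends to one. Put $c=J^{-1}a$. With $S$ and $\mathcal I$ as in Step 3, let $c_S$ be the projection of $c$ onto the null space of $X_{\mathcal I}$. By Lemma S2(2), uniformly in $S$,

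$$|c-c_S|^2\le\frac4p\sum_{i\in\mathcal I}(x_i^Tc)^2\le\frac4p\Big[M\delta^{-1/4}+\sum_{i=1}^n\{(x_i^Tc)^2-\delta^{-1/4}\}^+\Big]=:\epsilon_n^2.$$

Gaussian tails give $E\epsilon_n^2\le K\delta^{1/4}+K\delta^{-8}\exp(-\delta^{-1/4}/K)\to0$.

Under $\widetilde\Pi(\cdot\mid S)$, put $T_S=\sqrt n\,a^T\{b-E(b\mid S)\}$. The factors $e_j$, $j\in S$, are constant in the direction $c_S$. Integration by parts in that direction gives, for bounded Lipschitz $\phi$,

$$E\{\phi(T_S)\,n^{-1/2}c_S^T\nabla W_S\mid S\}=a^Tc_S\,E\{\phi'(T_S)\mid S\}.$$

The difference $n^{-1/2}c_S^T\nabla W_S-T_S$ has conditional mean zero. By (S.7), its gradient has norm at most $K\sqrt n(\sqrt\delta+\epsilon_n)$. By (S.11), its conditional $L^2$ norm is at most $K(\sqrt\delta+\epsilon_n)$. Hence, whenever $|\phi|\le1$ and $|\phi'|\le1$,

$$|E\{T_S\phi(T_S)-v\phi'(T_S)\mid S\}|\le K(\sqrt\delta+\epsilon_n).$$

Stein's bound [14, Chapter 3] states that the total variation distance to $N(0,v)$ is at most a constant, depending on $v$, times the supremum of the left side over such $\phi$. The constant is uniform because $1/K\le v\le K$.

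Let $\tilde b$ be the mean of $\widetilde\Pi$. By (S.12), the shift $\sqrt n\,a^T\{E(b\mid S)-\tilde b\}$ has second moment at most $K\delta$. Under $\widetilde\Pi$, the law of $T=\sqrt n\,a^T(b-\tilde b)$ is therefore within $K(\sqrt\delta+\epsilon_n)$ of $N(0,v)$.

It remains to pass to $\Pi$. By (S.15), $\Pi\{B(\delta)^c\}\le K\delta^5$. With (S.9) and (S.10), this gives $\widetilde\Pi\{B(2\delta)\}\le4\widetilde\Pi\{B(\delta)\}$. Applying (S.12) to the cutoff $\zeta$ yields

$$\widetilde\Pi\{B(\delta)\}\,\widetilde\Pi\{B(2\delta)^c\}\le\operatorname{Var}_{\widetilde\Pi}(\zeta)\le\frac K{n\delta^2}\widetilde\Pi\{B(2\delta)\}.$$

Thus $\widetilde\Pi\{B(2\delta)^c\}\le K\delta^6$. By (S.9) and (S.10) again, $\Pi$ and $\widetilde\Pi$ are within $K\sqrt\delta$ in total variation. The law of $T$ under $\Pi$ therefore also approaches $N(0,v)$.

Theorem 2, applied to $T-E_\Pi T$ and then to its square, bounds the fourth central moment of $T$. Since $T$ is tight, its mean is bounded and $T^2$ is uniformly integrable. Hence $E_\Pi T\to0$ and $\operatorname{Var}_\Pi(T)-v\to0$ in probability, and we may replace $\tilde b$ by $\bar b$. ∎

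### S7. Proof of Proposition 1

Put $t=\delta^9$ and $\mathcal I=\{i:|x_i^T\theta|\le t,\ Y_i>t\}$. By (C1) and (C2), each index belongs to $\mathcal I$ with probability between $t/K$ and $Kt$. With probability tending to one, $\delta d/K\le|\mathcal I|\le M$ and Lemma S2(2) holds for $\mathcal I$.

Let $X_{\mathcal I}^\dagger=X_{\mathcal I}^T(X_{\mathcal I}X_{\mathcal I}^T)^{-1}$, and define

$$b^*=\theta-X_{\mathcal I}^\dagger X_{\mathcal I}\theta,\qquad r=tX_{\mathcal I}^\dagger\mathbf 1.$$

Both $|b^*-\theta|$ and $|r|$ are at most $2t\sqrt{|\mathcal I|/p}\le t$. Thus $b^*$ and $b^*\pm r$ lie in the ball in the proposition. Consider

$$\Delta=V(b^*+r)+V(b^*-r)-2V(b^*).$$

For $i\in\mathcal I$, we have $x_i^Tb^*=0$ and $x_i^Tr=t$, so observation $i$ contributes $-\tau t$. Any other observation contributes at most $(|x_i^Tr|-|x_i^Tb^*-Y_i|)^+$.

Condition on $\mathcal I$ and its observations. The remaining observations are independent, and each has a law bounded by twice the original law. Under the original law,

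$$E(|x^Tr|-|x^Tb^*-Y|)^+\le E(|x^Tr|-|x^Tb^*-Y^*|)^++E(|x^Tr|-|x^Tb^*|)^+.$$

The first term is at most $K_0|r|^2$, by (C2). For the second, write $x^Tr=c\,x^Tb^*+Z$, with $Z$ independent of $x^Tb^*$, $|c|\le K|r|\le1/2$ and $EZ^2\le K|r|^2$. Since $x^Tb^*$ has a bounded density, this term is at most $E(|Z|-|x^Tb^*|/2)^+\le K|r|^2$.

The sum of these upper bounds over $i\notin\mathcal I$ has conditional mean at most $Kn|r|^2\le K\delta t|\mathcal I|$. Its conditional variance is at most $2n|r|^2=O(d)$. By Chebyshev's inequality, with probability tending to one,

$$\Delta\le-\tau t|\mathcal I|/2\le-\delta^{10}d/K.$$

A convex function has a nonnegative second difference. It must therefore differ from $V$ by at least $|\Delta|/4$ at one of the three points. ∎
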